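\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bP}{\bm P}
\newcommand{\bQ}{\bm Q}
\newcommand{\bV}{\bm V}
\newcommand{\sP}{\mathscr P}
\newcommand{\sD}{\mathscr D}
\newcommand{\Pe}{\mathcal P_\varepsilon}
\newcommand{\KL}[2]{\mathrm D(#1\Vert #2)}
\newcommand{\un}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sharp Limits on the Benefit of Sequentiality\\ under a Universal Sampling Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential sampling improves the error exponents of universal classification, even when the expected stopping time must be at most $n$ under every distribution in the model. We ask how many fixed-length samples this freedom is worth, and we answer for all inference tasks at once. In Gaussian location models with known covariance, every such sequential procedure can be replaced by a fixed-length procedure with $(4+\delta)n$ samples. The probability of every set of decisions, however small, grows by at most a factor depending only on $\delta$. The constant $4$ is optimal. For i.i.d.\ sequences on standard Borel alphabets whose single-sample likelihood ratios are at most $B$, multiplying the sample sizes by $O(1/\delta+\log B)$ preserves every such probability within a factor $1+\delta$, and this order is optimal. Both results hold for every $n$, with no dependence on the dimension, the alphabet or the size of the model. For fixed finite alphabets and compact models of full support, we also determine, at the level of error exponents, the exact cost of fixing the lengths of any subset of the sequences. In classification on at least three letters, with letter probabilities at least $\varepsilon\to0$ and training ratios $\alpha,\beta$, the costs of the eight possible setups take the forms $1$, $1+1/\min\{\alpha,\beta\}$, $1+\max\{\alpha,\beta\}$, $\Theta(\sqrt{\log(1/\varepsilon)})$ and $\Theta(\log(1/\varepsilon))$.
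\end{abstract}

\section{Introduction}

A decision maker who may choose when to stop can postpone the decision whenever the data are ambiguous. For two known distributions the value of this option is classical \cite{Wald,WW}. When two Gaussian means are tested with equal and small error probabilities, a fixed-length test needs about four times the expected sample size of the sequential probability ratio test \cite{Aivazian,Bechhofer}.

Li and Wang \cite{LW} studied the same option when the distributions are unknown and are represented by training sequences. To make the comparison fair, they required the expected stopping time to be at most $n$ under every distribution in the model. They allowed each sequence to be fixed-length or sequential, and they found optimal error exponents in the main setups. These exponents show that sequentiality helps. They do not say how large the benefit can be. They also concern binary decisions, a fixed finite alphabet and $n\to\infty$. General alphabets, high dimension and finite sample sizes are left as open directions in \cite{LW}.

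In this work we keep their constraint and ask a question that does not refer to any particular task. Given an arbitrary sequential procedure, how many samples does a fixed-length procedure need in order to make \emph{every} mistake at most a constant times as often, under \emph{every} distribution in the model? Truncation does not answer this. Restarting a truncated procedure $k$ times may leave a probability $e^{-O(k)}$ of reaching no decision, while the error probabilities to be matched may be $e^{-cn}$ or smaller. The difficulty is to decide well on exactly those data on which the sequential procedure refuses to decide.

Our main contribution is to show that a constant factor suffices in two broad classes of models, whatever their dimension. In a Gaussian location model, let a procedure stop at time $\tau$ with decision $U$. For all integers $m\ge1$ and $N>4m$, we construct a decision $U'$ from $N$ samples such that
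\[
\Prob_\mu\{U'\in E\}\le \Prob_\mu\{\tau\le m\}^{-\frac{N}{N-4m}}\;\Prob_\mu\{\tau\le m,\ U\in E\}
\]
for every set $E$ and every mean $\mu$ with $\Prob_\mu\{\tau\le m\}>0$. The threshold $4m$ and the exponent are both optimal. Thus the factor $4$ for two simple hypotheses is the largest saving available in any such problem, including composite testing, classification and nonparametric estimation. For general alphabets with likelihood ratios at most $B$, we show that multiplying the sample sizes by at most $3/\delta+45\log B+123$ preserves all probabilities within a factor $1+\delta$. The orders in $\delta$ and $B$ cannot be improved.

We then ask which sequences account for the benefit. On finite alphabets, and at the level of error exponents, we find the exact factor by which the budget must grow when the lengths of some sequences are fixed. The factor equals one precisely when certain slices of the model are log-convex. For the classification model of \cite{LW}, we evaluate it in all eight setups as the lower bound on the letter probabilities tends to zero.

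\subsection{Related works}
Fixed-length universal classification goes back to Ziv \cite{Ziv} and Gutman \cite{Gutman}, and Levitan and Merhav \cite{LM} introduced distribution-dependent error requirements. Sequential versions were studied in \cite{HTK,HLW,LW}. On large alphabets, Gerber and Polyanskiy \cite{GP} determined minimax fixed-length sample complexities of classification, and Fawzi \emph{et al.} \cite{Fawzi} compared sequential and fixed-length closeness tests. Each of these works treats a specified task.

Comparisons over all tasks originate with Blackwell \cite{Blackwell}. In large samples, two fixed-length experiments are compared through R\'enyi divergences \cite{Mu,Farooq}. Li and Liu \cite{LiLiu} recently compared two experiments that are both sampled sequentially. Here the experiment is the same on both sides and the sampling rule changes. Log-convexity is known to make fixed-length estimators attain Bahadur's large deviation bound \cite{KK}, and the projection inequality behind our log-convexity criterion is due to Csisz\'ar and Mat\'u\v s \cite{CM}.

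The Gaussian proof combines the hypercontractive inequality of Nelson \cite{Nelson} with the reverse inequality of Borell \cite{Borell}. Reverse hypercontractivity on general product spaces was developed in \cite{MOS} and applied to converse bounds in \cite{LHV}. Those arguments resample from the underlying distribution, which our procedures do not know. We use instead inequalities for rearranging the observed samples. One is restricted to functions with Lipschitz logarithm, in the spirit of \cite{BL}. The other is related to the permutation inequality of \cite{CLL}. Our weights are e-variables up to normalization \cite{Safe}. The link between sequential procedures and decisions with erasures is familiar from decision feedback \cite{Forney}.

\subsection{Organization}
Section~\ref{sec:form} formulates the problem. Section~\ref{sec:general} states the general results, and Section~\ref{sec:class} applies them to classification. Sections~\ref{sec:gauss}--\ref{sec:finite} prove the three general theorems. Section~\ref{sec:disc} discusses the assumptions, and Section~\ref{sec:concl} concludes. The functional inequalities are collected in the appendices.

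\subsection{Notation}
Logarithms are natural, and $\KL{Q}{P}$ is the KL divergence. For a nonnegative random variable $F$ and $t\ne0$, we write $\|F\|_t=(\E F^t)^{1/t}$. The standard normal upper tail probability is $\mathsf Q(\cdot)$. An inequality between measures is meant on every measurable set. Alphabets and decision spaces are standard Borel.

\section{Problem Formulation}\label{sec:form}

\subsection{Binary Classification}
We use the model of \cite{LW}. Let $\Pe$ be the set of distributions on $\{1,\dots,d\}$ that give each letter probability at least $\varepsilon$, where $0<\varepsilon<1/d$. There are three independent i.i.d.\ sequences: a testing sequence $X$ with law $P_\theta$, and training sequences $T_0,T_1$ with laws $P_0,P_1\in\Pe$. Their sampling rates are $1,\alpha,\beta$, with $\alpha,\beta>0$. The label $\theta$ and both laws are unknown. The possible laws of $(X,T_0,T_1)$ form the set
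\[
\sP_\varepsilon=\{(P_\theta,P_0,P_1):\theta\in\{0,1\},\ P_0,P_1\in\Pe\}.
\]
Unlike \cite{LW}, we include the pairs $P_0=P_1$. This does not restrict the admissible stopping times. Indeed, $\E\tau=\sum_{k\ge0}\Prob\{\tau>k\}$ is lower semicontinuous in the laws, so a uniform bound on it extends to the closure.

\subsection{General Inference}
There are $s$ independent i.i.d.\ sequences with rates $\alpha_1,\dots,\alpha_s>0$. The tuple $\bP=(P_1,\dots,P_s)$ of their laws lies in a known \emph{model} $\sP$. A \emph{setup} is a set $S\subseteq\{1,\dots,s\}$ listing the sequential sequences.

An \emph{$S$-procedure with budget $n$} receives $\lceil\alpha_i n\rceil$ samples of each sequence $i\notin S$ at the start. By time $k$ it has seen $\lceil\alpha_i k\rceil$ samples of each sequence $i\in S$. It may use internal randomness. It stops at a stopping time $\tau\in\{0,1,\dots\}$ satisfying
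\begin{equation}\label{eq:budget}
\E_{\bP}\,\tau\le n\qquad\text{for all }\bP\in\sP,
\end{equation}
and returns a decision $U$. The procedure is \emph{fully sequential} if $S=\{1,\dots,s\}$ and \emph{fixed-length} if $S=\emptyset$. The law of the decision of a procedure $\Phi$ is denoted by $G^\Phi_{\bP}$.

\begin{definition}
A procedure $\Psi$ \emph{replaces $\Phi$ within factor $C$} if $G^\Psi_{\bP}\le C\,G^\Phi_{\bP}$ for every $\bP\in\sP$.
\end{definition}

In that case the risk of $\Psi$ is at most $C$ times that of $\Phi$, for every nonnegative loss and every $\bP$. In particular, both error probabilities of a classifier grow by at most the factor $C$ at every pair $(P_0,P_1)$.

\begin{definition}
A number $\gamma>0$ is \emph{sufficient} for $S$ if there are $C_n=e^{o(n)}$ such that, for all large $n$, every fully sequential procedure with budget $n$ is replaced within factor $C_n$ by an $S$-procedure with budget $\lceil\gamma n\rceil$. The \emph{cost} $\Gamma_S$ is the infimum of the sufficient numbers.
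\end{definition}

\section{Results for General Inference}\label{sec:general}

We begin with Gaussian location models. The observations $X_1,X_2,\dots$ are i.i.d.\ vectors in $\mathbb R^I$, where $I$ is finite or countable. Their coordinates are independent Gaussians of unit variance, and the mean $\mu$ ranges over an arbitrary subset of $\mathbb R^I$. Any known nonsingular covariance matrix reduces to this case. So do several sequences with integer rates, after the samples of one time step are stacked.

\begin{theorem}[Gaussian models]\label{thm:gauss}
\leavevmode
\begin{enumerate}
\item For every sequential procedure $\Phi=(\tau,U)$ and all integers $m\ge1$ and $N>4m$, there is a procedure $\Psi$ using $N$ samples such that
\begin{equation}\label{eq:gauss}
G^\Psi_\mu(E)\le \Prob_\mu\{\tau\le m\}^{-\frac N{N-4m}}\;\Prob_\mu\{\tau\le m,\ U\in E\}
\end{equation}
for every measurable $E$ and every $\mu\in\mathbb R^I$ with $\Prob_\mu\{\tau\le m\}>0$.
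\item For $\delta>0$, every procedure with budget $n$ is replaced within factor $(1+8/\delta)^{2+8/\delta}$ by a procedure using $\lceil(4+\delta)n\rceil$ samples.
\item These bounds are sharp already in dimension one. The exponent $N/(N-4m)$ cannot be lowered, and no finite exponent works for $N\le4m$. If $\gamma<4$, then $\gamma n$ samples do not suffice in part 2 for any factor depending only on $\gamma$.
\end{enumerate}
\end{theorem}

The procedure $\Psi$ redraws the sample given its mean, in such a way that $\Phi$ stops within the first $m$ observations. Doing this without weights would give too much probability to decisions made on ambiguous data. We therefore weight each redrawn sample according to how ambiguous its \emph{unused} part is. Hypercontractivity shows that if the whole sample is ambiguous, then the unused part remains so. Reverse hypercontractivity shows that this is rare enough to pay for the weights. The two inequalities are compatible exactly when $N>4m$.

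The next theorem needs no parametric structure. We say that $\sP$ has \emph{likelihood ratios at most $B$} if $P_i\le BP_i'$ for all $\bP,\bP'\in\sP$ and all $i$.

\begin{theorem}[General alphabets]\label{thm:bounded}
Let $\sP$ have likelihood ratios at most $B$, and let $\delta>0$. There is an integer
\[
K\le 3/\delta+45\log B+123
\]
such that, for every $n\ge1$, every fully sequential procedure with budget $n$ is replaced within factor $1+\delta$ by a fixed-length procedure using $K\lceil\alpha_i n\rceil$ samples of the $i$-th sequence.
\end{theorem}

\begin{proposition}[Converse]\label{prop:lower}
For $B\ge3$ and $0<\delta\le1/2$, there is a model of two distributions on three letters, with $s=\alpha_1=1$ and likelihood ratios at most $B$, that has the following property. If every procedure with budget $n$ is replaced within factor $1+\delta$ by one using $N$ samples, then
\[
N\ge\max\big\{\lfloor n/4\rfloor\log_2B,\ \lfloor n/(8\delta)\rfloor\big\}-2 .
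\]
\end{proposition}

Finally, we consider each model and setup separately. Let the alphabets be finite, and let $\sD$ be the product of their probability simplices. Put
\[
\KL{\bQ}{\bP}=\sum_{i=1}^s\alpha_i\KL{Q_i}{P_i},\qquad
\sP_S(\bQ)=\{\bP\in\sP:P_i=Q_i\text{ for all }i\in S\}.
\]
As in \cite{LW}, the \emph{slice} $\sP_S(\bQ)$ consists of the candidates that remain once the laws of the sequential sequences have been learned.

\begin{theorem}[Exact cost of a setup]\label{thm:finite}
Let the alphabets be finite, and let $\sP$ be a compact subset of the interior of $\sD$ with at least two points. Then $\gamma$ is sufficient for $S$ if and only if $\gamma\ge1$ and, for every $\bQ\in\sD$, there is $\bV\in\sP$ with
\begin{equation}\label{eq:cover}
\KL{\bV}{\bP}\le\gamma\,\KL{\bQ}{\bP}\qquad\text{for all }\bP\in\sP_S(\bQ).
\end{equation}
\end{theorem}

A procedure that sees empirical distributions $\bQ$ outside the model cannot ask for more of its fixed-length samples. It acts as if it had seen a point $\bV$ of the model, and \eqref{eq:cover} says that the larger budget pays for this substitution. By Theorem~\ref{thm:bounded}, $\Gamma_S$ is finite. By compactness, \eqref{eq:cover} holds at $\gamma=\Gamma_S$, so $\Gamma_S$ is itself sufficient.

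Call a set \emph{log-convex} if, together with $\bP$ and $\bP'$, it contains the tuple with components proportional to $P_i^{1-t}(P_i')^t$ for each $t\in[0,1]$.

\begin{corollary}\label{cor:convex}
Under the assumptions of Theorem~\ref{thm:finite}, $\Gamma_S=1$ if and only if every slice is log-convex.
\end{corollary}
\begin{proof}
Let $\bV$ minimize $\KL{\bQ}{\cdot}$ over a nonempty compact log-convex set. Differentiating along the geometric path from $\bV$ to any $\bP$ in the set gives the inequality of \cite{CM},
\begin{equation}\label{eq:pyth}
\KL{\bQ}{\bP}\ge\KL{\bQ}{\bV}+\KL{\bV}{\bP}.
\end{equation}
Hence log-convex slices give \eqref{eq:cover} with $\gamma=1$.

Conversely, let $\bP,\bP'$ lie in one slice, and let $\bQ$ be their geometric mixture with parameter $t\in(0,1)$. That slice is $\sP_S(\bQ)$, and $\bQ$ is the unique minimizer of $(1-t)\KL{\cdot}{\bP}+t\KL{\cdot}{\bP'}$ over $\sD$. So \eqref{eq:cover} with $\gamma=1$ forces $\bQ=\bV\in\sP$.
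\end{proof}

\section{Results on Universal Classification}\label{sec:class}

Write $\Gamma_S(\varepsilon)$ for the cost in the model $\sP_\varepsilon$.

\begin{theorem}\label{thm:class}
Fix $d\ge3$ and $\alpha,\beta>0$. As $\varepsilon\to0$, the costs of the eight setups are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Sequential sequences & $\Gamma_S(\varepsilon)$\\\hline
$X$ and at least one of $T_0,T_1$ & $1$\\
$X$ only (Semi-Sequential-1) & $1+1/\min\{\alpha,\beta\}-o(1)$\\
$T_0$ and $T_1$ (Semi-Sequential-2) & $1+\max\{\alpha,\beta\}-o(1)$\\
$T_0$ only, or $T_1$ only & $\Theta\big(\sqrt{\log(1/\varepsilon)}\big)$\\
none (Fixed-Length) & $\Theta\big(\log(1/\varepsilon)\big)$
\end{tabular}
\end{center}
The first row holds for every $\varepsilon$. The limits in the second and third rows are upper bounds for every $\varepsilon$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:class}}
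Put $\Lambda=\log(1/\varepsilon)>1$. Write $\bQ=(q,q_0,q_1)$ and $\bV=(V_X,V_0,V_1)$.

\subsubsection{Upper bounds}
The set $\Pe$ is log-convex, because the normalizing sum of a geometric mixture is at most one. If $X$ and $T_0$ are sequential, a slice either has at most one point or equals $\{q\}\times\{q\}\times\Pe$. Corollary~\ref{cor:convex} and symmetry give the first row. The upper bound in the last row follows from Theorem~\ref{thm:bounded} with $B=1/\varepsilon$.

For the other rows we verify \eqref{eq:cover}. We may assume that the slice is nonempty, so the sequential components of $\bQ$ lie in $\Pe$. By \eqref{eq:pyth}, projecting the other components onto $\Pe$ does not increase $\KL{\bQ}{\bP}$ for any $\bP\in\sP_\varepsilon$. Thus we may take $q,q_0,q_1\in\Pe$.

For $S=\{X\}$, choose $j$ minimizing $x_j=\KL{q_j}{q}$, and set $\bV=(q_j,q_0,q_1)$. On the slice,
\[
\KL{\bV}{\bP}=\KL{\bQ}{\bP}+x_j,\qquad \KL{\bQ}{\bP}\ge\min\{\alpha,\beta\}\,x_j .
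\]
For $S=\{T_0,T_1\}$, choose $j$ minimizing $x_j=\KL{q}{q_j}$, and obtain $\bV$ from $\bQ$ by replacing $q_j$ with $q$. On the slice,
\[
\KL{\bV}{\bP}\le\KL{\bQ}{\bP}+\max\{\alpha,\beta\}\,x_j,\qquad \KL{\bQ}{\bP}\ge x_j .
\]
These prove the upper bounds in the second and third rows.

For $S=\{T_0\}$, the slice consists of the points $\bP=(q_0,q_0,p)$ and $\bP'=(p,q_0,p)$ with $p\in\Pe$. Define
\[
x=\KL{q}{q_0},\qquad v=\frac{q+\beta q_1}{1+\beta},\qquad g=\KL{q}{v}+\beta\KL{q_1}{v}.
\]
Then $\KL{\bQ}{\bP}=x+\beta\KL{q_1}{p}$ and $\KL{\bQ}{\bP'}=g+(1+\beta)\KL{v}{p}$.

If $x\le\sqrt\Lambda\,g$, take $\bV=(q,q,q_1)$. This adds $\alpha x$ to both divergences, so \eqref{eq:cover} holds with $\gamma=1+\alpha\sqrt\Lambda$. Otherwise take $\bV=(v,q_0,v)$. Then $\KL{\bV}{\bP'}\le\KL{\bQ}{\bP'}$, and Lemma~\ref{lem:triangle} in Appendix~\ref{app:tools} gives
\[
\KL{\bV}{\bP}=\KL{v}{q_0}+\beta\KL{v}{p}
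\le c\big(\KL{\bQ}{\bP}+\Lambda g\big)\le c(1+\sqrt\Lambda)\KL{\bQ}{\bP}.
\]
The case $S=\{T_1\}$ is symmetric.

\subsubsection{Lower bounds}
Let $\un{1}$ be the point mass at the letter $1$, let $\un{12}$ be uniform on $\{1,2\}$, and so on. In each case we specify $\bQ,\bP,\bP'$ and apply the map $p\mapsto p^\varepsilon=(1-d\varepsilon)p+\varepsilon$ to all their components. By convexity, this map does not increase divergences. Let $\bV$ satisfy \eqref{eq:cover} for the perturbed points with $\gamma=\Gamma_S(\varepsilon)$. Note that $V_X\in\{V_0,V_1\}$.

In the first two cases we pass to a limit along a sequence attaining $\gamma_*=\liminf_{\varepsilon\to0}\Gamma_S(\varepsilon)$. By lower semicontinuity, a limit point $\bV$ satisfies \eqref{eq:cover} for the unperturbed points with $\gamma=\gamma_*$.

For $S=\{X\}$, take
\[
\bQ=(\un{12},\un1,\un2),\quad \bP=(\un{12},\un{12},\un2),\quad \bP'=(\un{12},\un1,\un{12}).
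\]
Finiteness of the divergences forces $V_0=\un1$ and $V_1=\un2$. Hence $1+\alpha\le\gamma_*\alpha$ and $1+\beta\le\gamma_*\beta$.

For $S=\{T_0,T_1\}$, let $q_0=e^{-\beta}\un3+(1-e^{-\beta})\un1$ and $q_1=e^{-\alpha}\un3+(1-e^{-\alpha})\un2$. Take
\[
\bQ=(\un3,q_0,q_1),\quad\bP=(q_0,q_0,q_1),\quad\bP'=(q_1,q_0,q_1).
\]
Now $V_X=\un3$, and the training component equal to $V_X$ contributes $\alpha\beta$ to both divergences. Hence $\beta+\alpha\beta\le\gamma_*\beta$ and $\alpha+\alpha\beta\le\gamma_*\alpha$.

For the last two rows we use the bound
\begin{equation}\label{eq:support}
\KL{v}{p^\varepsilon}\ge\Lambda\,v(\{x:p(x)=0\})-\log d .
\end{equation}
For $S=\emptyset$, take
\[
\bQ=(\un3,\un1,\un2),\quad\bP=(\un{13},\un{13},\un2),\quad\bP'=(\un{23},\un1,\un{23}).
\]
Both divergences of $\bQ$ are bounded. If $\gamma=o(\Lambda)$ along a sequence, then \eqref{eq:support} gives $\bV\to\bQ$. This contradicts $V_X\in\{V_0,V_1\}$.

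For $S=\{T_0\}$, let $q_0=e^{-\sqrt\Lambda}\un3+(1-e^{-\sqrt\Lambda})\un1$, and take
\[
\bQ=(\un3,q_0,\un2),\quad\bP=(q_0,q_0,\un2),\quad\bP'=(\un{23},q_0,\un{23}).
\]
The divergences of $\bQ$ are $\sqrt\Lambda$ and $O(1)$. If $\gamma=o(\sqrt\Lambda)$ along a sequence, those of $\bV$ from the perturbed points are $o(\Lambda)$ and $o(\sqrt\Lambda)$. By \eqref{eq:support}, $V_X\to\un3$ and $V_1\to\un2$, so eventually $V_0=V_X$. The second divergence is then at least $\alpha\KL{V_0}{q_0^\varepsilon}\ge(\alpha-o(1))\sqrt\Lambda$, a contradiction. The case $S=\{T_1\}$ is symmetric. \hfill$\square$

\subsection{Comparison}
Either semi-sequential setup of \cite{LW} comes within a constant factor of full sequentiality, and the constant does not depend on $d$ or $\varepsilon$. Semi-Sequential-1 loses little when both training rates are large, and Semi-Sequential-2 loses little when both are small. Their limiting costs coincide exactly when $\alpha\beta=1$. The same curve appears in \cite{LW} as the threshold above which Semi-Sequential-1 attains both R\'enyi exponents. Theorem~\ref{thm:class} shows that, for small $\varepsilon$, other tasks continue to benefit from sequential training above this threshold.

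The first row also settles a case left open in \cite[Sec.~VII-E]{LW}. When $X$ and $T_1$ are sequential and $T_0$ has fixed length, $\gamma=1$ is sufficient. Hence every pair of error exponent functions achievable in the fully sequential setup is achievable in this one with the same budget.

\section{Proof of Theorem~\ref{thm:gauss}}\label{sec:gauss}

\subsection{Proposed Procedure}
Put $\kappa=N/m>4$ and
\[
t=\frac{\kappa}{\kappa-2},\qquad q=\frac{\kappa-4}{\kappa-2}.
\]
Let $Z_1$ be the average of $X_1,\dots,X_m$, and let $Z_2$ be the average of $X_{m+1},\dots,X_{2m}$. Let $Y$ be the average of all $N$ samples, and let $Y'$ be the average of the last $N-m$. The residuals of a Gaussian sample are independent of its average and have a law free of $\mu$. Hence the functions
\[
a(Z_1)=\Prob\{\tau\le m\mid Z_1\},\qquad h(Y')=\E[a(Z_2)\mid Y'],\qquad
w(Y)=\E\big[\mathbf 1\{\tau\le m\}\,h(Y')^{-t}\mid Y\big]
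\]
have versions that do not depend on $\mu$.

On observing $Y=y$, the procedure $\Psi$ draws an artificial sample of size $N$, together with the internal randomness of $\Phi$. It draws them from their conditional law given $Y=y$, reweighted by the density
\[
\mathbf 1\{\tau\le m\}\,h(Y')^{-t}/w(y).
\]
It returns the decision of $\Phi$ on this artificial sample. If $w(y)$ is zero or infinite, it returns a fixed decision.

\subsection{Performance Analysis}
Fix $\mu$ with $\pi=\Prob_\mu\{\tau\le m\}>0$.

\subsubsection{The weights have bounded mean}
The coordinates of $Z_2$ and $Y'$ have squared correlation $1/(\kappa-1)$, and $1-q=(1+t)/(\kappa-1)$. Borell's inequality \eqref{eq:borell} gives $\|h(Y')\|_{-t}\ge\|a(Z_2)\|_q$. Since $0\le a\le1$, we have $\E_\mu a(Z_2)^q\ge\pi$. Therefore
\begin{equation}\label{eq:gmean}
\E_\mu\,h(Y')^{-t}\le\pi^{-t/q}=\pi^{-\kappa/(\kappa-4)}.
\end{equation}
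In particular, $h(Y')>0$ and $w(Y)<\infty$ almost surely.

\subsubsection{The normalizer is at least one}
Let $H=\E[a(Z_1)\mid Y]$. By symmetry $H=\E[h(Y')\mid Y]$, so $H>0$ almost surely. Given $Y$, the vectors $Z_1,Z_2$ are identically distributed Gaussians with coordinatewise correlation $-1/(\kappa-1)$. Nelson's inequality \eqref{eq:nelson} and $a\le1$ give
\[
\E[a(Z_1)h(Y')\mid Y]=\E[a(Z_1)a(Z_2)\mid Y]\le H^{2(\kappa-1)/\kappa}=H^{1+1/t}.
\]
The first equality holds because $h(Y')=\E[a(Z_2)\mid Z_1,Y']$ and $Y$ is a function of $(Z_1,Y')$. Now apply Jensen's inequality to $x\mapsto x^{-t}$, under the conditional law reweighted by $a(Z_1)/H$:
\begin{equation}\label{eq:gnorm}
w(Y)=\E[a(Z_1)h(Y')^{-t}\mid Y]\ge H\left(\frac{\E[a(Z_1)h(Y')\mid Y]}{H}\right)^{-t}\ge1 .
\end{equation}

\subsubsection{The law of the decision}
The event $\{\tau\le m,\ U\in E\}$ is independent of $Y'$. By \eqref{eq:gnorm},
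\[
G^\Psi_\mu(E)=\E_\mu\left[\frac{\mathbf 1\{\tau\le m,\ U\in E\}\,h(Y')^{-t}}{w(Y)}\right]
\le\Prob_\mu\{\tau\le m,\ U\in E\}\;\E_\mu h(Y')^{-t}.
\]
Together with \eqref{eq:gmean}, this proves part 1.

For part 2, take $m=\lfloor(1+\delta/8)n\rfloor$ and $N=\lceil(4+\delta)n\rceil$. Markov's inequality gives $\pi\ge\delta/(8+\delta)$ throughout the model, and $N/(N-4m)\le2+8/\delta$.

\subsection{Optimality}
In dimension one, let $\mu=\pm x/\sqrt m$ with $x>0$, and let $y>-x$. Let $\Phi$ read blocks of $m$ samples until a block average has absolute value at least $(x+y)/\sqrt m$, and return its sign. The first block stops with probability at least $\mathsf Q(y)$. It stops with the wrong sign with probability $\mathsf Q(2x+y)$. By the Neyman--Pearson lemma, any test with $N=\kappa m$ samples has error probability at least $\mathsf Q(\sqrt\kappa x)$ under one of the two means.

If \eqref{eq:gauss} always held with an exponent $c\ge0$ in place of $N/(N-4m)$, then
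\[
\mathsf Q(\sqrt\kappa x)\le\mathsf Q(y)^{-c}\,\mathsf Q(2x+y).
\]
Scaling $(x,y)$ to infinity gives $\kappa x^2+cy^2\ge(2x+y)^2$ for all $x,y>0$. This requires $\kappa>4$ and $(\kappa-4)(c-1)\ge4$, that is, $c\ge\kappa/(\kappa-4)$.

Finally, let $\gamma<4$. Choose $y<0$ and $m$ so that $n=\lceil m/\mathsf Q(y)\rceil$ satisfies $\lceil\gamma n\rceil<4m$. Then $\Phi$ has budget $n$ and error probabilities at most $2\mathsf Q(2x+y)$. For $\kappa<4$, the ratio $\mathsf Q(\sqrt\kappa x)/\mathsf Q(2x+y)$ tends to infinity with $x$. This proves part 3. \hfill$\square$

\section{Proof of Theorem~\ref{thm:bounded} and Proposition~\ref{prop:lower}}\label{sec:bounded}

On a general alphabet we can rearrange the observed samples, but we have no analogue of adding Gaussian noise. The given procedure may fail to stop on every rearrangement, so the weights of Section~\ref{sec:gauss} need not exist. We handle this by passing to Bayes risks. There the stopping indicator can be exchanged for a positive function with Lipschitz logarithm.

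\subsection{Two Inequalities}
Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_M$. A function $a:\mathcal Z\to(0,\infty)$ is \emph{$L$-log-Lipschitz} if changing one coordinate changes $\log a$ by at most $L$. For $z,z'\in\mathcal Z$, let $h_a(z,z')$ be the expectation of $a$ at the random point whose coordinates are chosen from $z$ or $z'$ by independent fair coins. The following lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:reverse}
Let $Z,Z'$ be independent with the same product law. Let $a$ be $L$-log-Lipschitz, and put $r=4/(9(4+L))$. Then $\|h_a(Z,Z')\|_{-r}\ge\|a(Z)\|_r$.
\end{lemma}

\begin{lemma}\label{lem:forward}
Let $k\ge4$. Let $(\iota_j,\iota_j')$, $1\le j\le M$, be independent uniform ordered pairs of distinct elements of $\{1,\dots,k\}$. Then every $f:\{1,\dots,k\}^M\to[0,1]$ satisfies
\[
\E[f(\iota)f(\iota')]\le(\E f(\iota))^{2-4/(k-1)} .
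\]
\end{lemma}

\subsection{Removing Erasures}
From now on, set
\[
L=2\log B,\qquad r=\frac{4}{9(4+L)},\qquad J=\lceil1/r\rceil+2,\qquad k=2J+1 .
\]
A sub-Markov kernel from $\mathcal Z$ to the decision space describes a rule that may decline to decide.

\begin{proposition}\label{prop:erase}
Let $\mathcal F$ be a family of product laws on $\mathcal Z$ whose corresponding factors have likelihood ratios at most $B$. Let $\phi$ be a sub-Markov kernel such that $P\phi$ has total mass at least $1/2$ for every $P\in\mathcal F$. Then there is a Markov kernel $\psi$ from $\mathcal Z^k$ to the decision space with
\[
P^{\otimes k}\psi\le8^J\,P\phi\qquad\text{for all }P\in\mathcal F.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Reduction to Bayes risks.}
Fix $\nu\in\mathcal F$ and write $p=dP/d\nu$. Identify the decision space with a Borel subset of $[0,1]$. The conclusion is equivalent to the constraints
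\[
\int g\,d(P^{\otimes k}\psi)\le8^J\int g\,d(P\phi)\qquad(P\in\mathcal F,\ 0\le g\in C[0,1])
\]
on a kernel $\psi$ into $[0,1]$. These constraints also force the output to lie in the decision space almost surely.

Suppose that they are infeasible. By Lemma~\ref{lem:compact} in Appendix~\ref{app:tools}, finitely many of them are already infeasible. The vectors of their left sides form a compact convex set. Strict separation then gives a nonnegative combination of these constraints that every kernel violates.

It therefore suffices to consider a finite subfamily $\mathcal F'$ and a loss $W(P,u)\ge0$ that is continuous in $u\in[0,1]$. Define
\[
\rho(z)=\min_u\sum_{P\in\mathcal F'}W(P,u)p(z),\qquad
\rho_k(z^1,\dots,z^k)=\min_u\sum_{P\in\mathcal F'}W(P,u)\prod_{i=1}^kp(z^i).
\]
The infimum of the summed risks of $\psi$ is $\int\rho_k\,d\nu^{\otimes k}$. The summed risk of $\phi$ is at least $\int a_0\rho\,d\nu$, where $a_0(z)$ is the total mass of $\phi(z,\cdot)$. We must show that
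\begin{equation}\label{eq:dual}
\int\rho_k\,d\nu^{\otimes k}\le8^J\int a_0\rho\,d\nu .
\end{equation}

Choose versions of the finitely many coordinate densities for which the ratio bounds hold everywhere. Then $B^{-M}\le p\le B^M$. If one decision has zero loss for all $P\in\mathcal F'$, then \eqref{eq:dual} is trivial. Otherwise $\rho$ is bounded above and away from zero, and we scale $W$ so that $\int a_0\rho\,d\nu=1$.

\emph{Step 2: A regular substitute for $a_0$.}
We construct an $L$-log-Lipschitz function $a:\mathcal Z\to(0,1]$ with
\begin{equation}\label{eq:soft}
\int a\rho\,d\nu\le1,\qquad \E_Pa\ge\tfrac18\quad\text{for all }P\in\mathcal F'.
\end{equation}
Let $\bar p$ maximize $\int\bar p\rho/(\bar p+\rho)\,d\nu$ over the convex hull of the densities of $\mathcal F'$, and put
\[
a=\frac{\bar p}{\bar p+\rho}.
\]
The first bound in \eqref{eq:soft} follows from $a\rho\le\bar p$.

The derivative of the integrand with respect to $\bar p$ is $(1-a)^2$. Hence optimality gives, for every $P\in\mathcal F'$,
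\[
\E_P(1-a)^2\le\int\bar p(1-a)^2\,d\nu
\le\int\bar p(1-a_0)\,d\nu+\int a_0\rho\,\frac{\bar p\rho}{(\bar p+\rho)^2}\,d\nu\le\frac12+\frac14 .
\]
Since $(1-a)^2\ge1-2a$, the second bound follows.

If $z,z'$ differ in one coordinate, the ratios $p(z')/p(z)$, $P\in\mathcal F'$, lie in a common interval $[c,cB^2]$. So do $\bar p(z')/\bar p(z)$ and $\rho(z')/\rho(z)$. Thus $\rho/\bar p$ changes by a factor of at most $B^2$, and so does $a=1/(1+\rho/\bar p)$.

\emph{Step 3: The weights have bounded mean.}
Define
\[
w(z^2,\dots,z^k)=\prod_{i=1}^Jh_a(z^{2i},z^{2i+1})^{-r}.
\]
By Lemma~\ref{lem:reverse}, each factor has mean at most $1/\E_Pa^r\le1/\E_Pa\le8$. The factors are independent, so
\begin{equation}\label{eq:bmean}
\int w\,dP^{\otimes(k-1)}\le8^J\qquad\text{for all }P\in\mathcal F'.
\end{equation}

\emph{Step 4: The normalizer is at least one.}
Fix an array $(z^1,\dots,z^k)$. In each of the $M$ coordinates, permute its $k$ entries uniformly and independently. Denote the resulting array by $(Z^1,\dots,Z^k)$, and the expectation over the permutations by $\E_\sigma$. We claim that
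\begin{equation}\label{eq:bnorm}
\E_\sigma\big[a(Z^1)\,w(Z^2,\dots,Z^k)\big]\ge1 .
\end{equation}
Let $H=\E_\sigma a(Z^1)\in(0,1]$ and $h_i=h_a(Z^{2i},Z^{2i+1})$. In each coordinate, $Z^1$ and the random mixture of $Z^{2i},Z^{2i+1}$ use a uniform pair of distinct positions. Lemma~\ref{lem:forward} therefore gives
\[
\E_\sigma[a(Z^1)h_i]=\E_\sigma[a(Z^1)a(Z^2)]\le H^{2-2/J}.
\]
Let $\widetilde\E$ be the expectation reweighted by $a(Z^1)/H$. Two applications of Jensen's inequality yield
\[
\E_\sigma[a(Z^1)w]=H\,\widetilde\E\prod_ih_i^{-r}
\ge H\exp\Big(-r\sum_i\widetilde\E\log h_i\Big)
\ge H\prod_i(\widetilde\E h_i)^{-r}\ge H^{1-r(J-2)} .
\]
Since $r(J-2)\ge1$, this proves \eqref{eq:bnorm}.

\emph{Step 5: Conclusion.}
All the laws are products, so $\rho_k$ and $\nu^{\otimes k}$ are invariant under the permutations of Step 4. By \eqref{eq:bnorm},
\[
\int\rho_k\,d\nu^{\otimes k}\le\int\rho_k(z^1,\dots,z^k)\,a(z^1)\,w(z^2,\dots,z^k)\,d\nu^{\otimes k}.
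\]
For each fixed $z^1$, bound the minimum in $\rho_k$ by its value at a decision attaining $\rho(z^1)$. Integrating the other variables and using \eqref{eq:bmean} bounds the right side by $8^J\int a\rho\,d\nu\le8^J$. This is \eqref{eq:dual}.
\end{proof}

\subsection{Proposed Procedure and Performance Analysis}
Let $\Phi$ have budget $n$. A \emph{block} consists of the samples available at time $2n$, and it has a product law. Let $\phi$ run $\Phi$ on one block and decline to decide if $\tau>2n$. By Markov's inequality, $\phi$ decides with probability at least $1/2$. The law of its decision is at most $G^\Phi_{\bP}$.

The fixed-length procedure has three stages. Each uses fresh samples, and the first decision reached is returned.
\begin{enumerate}
\item Run $\Phi$ until time $\lceil3/\delta\rceil n$.
\item Apply $\phi$ to $3J$ independent blocks in turn.
\item Apply the kernel of Proposition~\ref{prop:erase} to $2J+1$ further blocks.
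\end{enumerate}
The first stage contributes at most $G^\Phi_{\bP}$ to the law of the decision, and it fails to decide with probability at most $\delta/3$. The second contributes at most $(\delta/3)\sum_{i\ge0}2^{-i}G^\Phi_{\bP}$. The third is reached with probability at most $(\delta/3)8^{-J}$, so it contributes at most $(\delta/3)G^\Phi_{\bP}$. The total is at most $(1+\delta)G^\Phi_{\bP}$.

Finally, $J\le12+\frac92\log B$. The procedure uses at most $K\lceil\alpha_in\rceil$ samples of sequence $i$, where
\[
K=\lceil3/\delta\rceil+2(5J+1)\le3/\delta+45\log B+123 .
\]
This proves Theorem~\ref{thm:bounded}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}
Take
\[
P_0=\Big(\frac{B}{2(B+1)},\frac1{2(B+1)},\frac12\Big),
\]
and obtain $P_1$ by exchanging the first two letters. Consider the test that stops when the counts of these letters differ by $\ell$, and decides by the larger count. Its error probabilities are $1/(1+B^\ell)\le B^{-\ell}$. The difference of the counts has drift at least $1/4$ in absolute value, so $\E\tau\le4\ell$ by Wald's identity. The bounds below are trivial when $\ell=0$.

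First let $\ell=\lfloor n/4\rfloor$. With probability $2^{-N}$ under either law, all $N$ samples equal the third letter. The two error probabilities of a replacement therefore sum to at least $2^{-N}$. Hence $2^{-N}\le4B^{-\ell}$, which gives the first bound.

Next let $\ell=\lfloor n/(8\delta)\rfloor$. Run the test with probability $2\delta$, and otherwise abstain at time zero. A replacement abstains with probability at most $(1+\delta)(1-2\delta)\le1-\delta$. Each of its wrong decisions has probability at most $4\delta B^{-\ell}$. Since $P_0^{\otimes N}\le B^NP_1^{\otimes N}$, adding the probabilities of its two decisions under $P_0$ gives
\[
\delta\le4\delta B^{-\ell}+4\delta B^{N-\ell}\le8\delta B^{N-\ell}.
\]
Thus $N\ge\ell-2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:finite}}\label{sec:finite}

The divergence $\KL{\bQ}{\bP}$ is bounded and uniformly continuous on $\sD\times\sP$. Call two tuples \emph{close} if their $\ell_1$ distance is at most $n^{-1/3}$. By Hoeffding's inequality, empirical distributions based on $\Theta(n)$ samples fail to be close to the truth with probability $e^{-\Omega(n^{1/3})}$. All $o(n)$ terms below are uniform over the model. The two-phase stopping rule, and the use of Markov's inequality at time $n+1$, are taken from \cite{LW}.

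\subsection{Converse}
Let $\Phi_n$ read fresh blocks containing $\lfloor\alpha_i(n-1)\rfloor$ samples of each sequence $i$. It stops at the first block whose empirical distributions are close to $\sP$, and it returns a nearest point of $\sP$, with ties broken in a fixed way. For large $n$ it has budget $n$. It has polynomially many possible decisions, and the method of types gives
\begin{equation}\label{eq:estimate}
\Prob_{\bP}\{\text{the selected point is }\bV\}\le e^{-n\KL{\bV}{\bP}+o(n)} .
\end{equation}
Suppose that $\gamma$ is sufficient. The replacements of $\Phi_n$ have the same possible decisions and also satisfy \eqref{eq:estimate}.

Fix $\bQ$ with a nonempty slice, and choose types of the fixed-length sequences that converge to $(Q_i)_{i\notin S}$. Given these types, the decision of the replacement has the same law under all $\bP\in\sP_S(\bQ)$. Some decision $\bV_n$ has conditional probability $e^{-o(n)}$. The types have probability $e^{-\gamma n\KL{\bQ}{\bP}+o(n)}$, so \eqref{eq:estimate} gives
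\[
\KL{\bV_n}{\bP}\le\gamma\KL{\bQ}{\bP}+o(1)\qquad\text{for all }\bP\in\sP_S(\bQ).
\]
Any limit point of $\bV_n$ satisfies \eqref{eq:cover}.

To see that $\gamma\ge1$, fix distinct $\bP,\bP'\in\sP$ and $\eta>0$. Consider the event that the decision lies in a sufficiently small fixed neighborhood of $\bP$. By \eqref{eq:estimate}, its probability tends to one under $\bP$, and it is eventually at most $e^{-n(\KL{\bP}{\bP'}-\eta)}$ under $\bP'$. By Wald's identity, the divergence between the laws of the stopped observations is at most $\gamma n\KL{\bP}{\bP'}+O(1)$. Data processing gives $\gamma\KL{\bP}{\bP'}\ge\KL{\bP}{\bP'}-\eta$. Let $\eta\to0$.

\subsection{Achievability}
Let $\gamma\ge1$ satisfy \eqref{eq:cover}, and put $N=\lceil\gamma n\rceil$. Write $\mathrm D_S$ for the part of the weighted divergence that comes from the indices in $S$. We first claim that
\begin{equation}\label{eq:penalty}
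\max_{\bQ\in\sD}\min_{\bV\in\sP}\max_{\bP\in\sP}
\big[\KL{\bV}{\bP}-\gamma\KL{\bQ}{\bP}-(N-1)\mathrm D_S(\bQ\Vert\bP)\big]\le o(1).
\end{equation}
Otherwise the left side exceeds some $c>0$ along a subsequence, with maximizers $\bQ_n\to\bQ$. Take the point $\bV$ that \eqref{eq:cover} assigns to $\bQ$. There are $\bP_n$ for which the bracket at $(\bQ_n,\bV,\bP_n)$ exceeds $c$. Boundedness forces $\mathrm D_S(\bQ_n\Vert\bP_n)\to0$. A limit point of $\bP_n$ then lies in $\sP_S(\bQ)$ and violates \eqref{eq:cover}. This proves the claim.

The replacement first selects a point $\bV\in\sP$. If the empirical distributions at time $N-1$ are close to $\sP$, it stops and selects a nearest point. Otherwise it continues to time $N^2$, recomputes the empirical distributions $\bQ$, and selects a minimizer in \eqref{eq:penalty} for that $\bQ$. Its expected stopping time is at most $N-1+N^2e^{-\Omega(n^{1/3})}\le N$ for large $n$.

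In the first phase, a tuple of types $\bQ$ has probability at most $e^{-(N-1)\KL{\bQ}{\bP}}$. In the second, it has probability at most
\[
\exp\big\{-n\big[\gamma\KL{\bQ}{\bP}+(N-1)\mathrm D_S(\bQ\Vert\bP)\big]\big\}.
\]
There are polynomially many types. Uniform continuity and \eqref{eq:penalty} show that the selected point satisfies \eqref{eq:estimate}.

Now let $\Phi$ be any fully sequential procedure with budget $n$. Having selected $\bV$, the replacement uses internal randomness to run $\Phi$ on artificial data with law $\bV$. It conditions this run on the event that $\tau\le n$ and that the empirical distributions at time $n$ are close to $\bV$. It returns the resulting decision.

By Markov's inequality, the conditioning event has probability at least $1/(n+1)-e^{-\Omega(n^{1/3})}$. On this event, the likelihood ratio of $\bV$ to $\bP$ at time $n$ is at most $e^{n\KL{\bV}{\bP}+o(n)}$. Hence the law of the decision, given $\bV$, is at most $e^{n\KL{\bV}{\bP}+o(n)}G^\Phi_{\bP}$. Multiplying by \eqref{eq:estimate} and summing over the polynomially many $\bV$ gives $e^{o(n)}G^\Phi_{\bP}$. No error term depends on $\Phi$, so $\gamma$ is sufficient. \hfill$\square$

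\section{Discussion}\label{sec:disc}

\subsection{Assumptions on the Budget}
The constraint \eqref{eq:budget} uses the largest expected stopping time over the model. A sequential procedure may stop much earlier on easy instances, and our results do not limit that saving. The sequences are also sampled at prescribed rates. We do not compare adaptive allocations of a shared budget.

\subsection{Assumptions on the Underlying Distributions}
Proposition~\ref{prop:lower} shows that Theorem~\ref{thm:bounded} cannot hold with an absolute constant for all models. Its assumption concerns single samples only, and the model need not be learnable from $n$ samples. For example, it covers all densities between $1/2$ and $2$ on a unit cube of any dimension. In such models, and in Gaussian sequence models, fixed-length lower bounds transfer to sequential procedures up to constants, at every error level. Theorems~\ref{thm:finite} and~\ref{thm:class} are asymptotic, and their $e^{o(n)}$ factors depend on the model.

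\subsection{Implementation}
The procedure of Theorem~\ref{thm:gauss} is explicit and does not depend on the model or on a loss. The procedure of Theorem~\ref{thm:bounded} may depend on the model, and its last stage is obtained by a separation argument. We make no claim of computational efficiency for either. The numerical constants in Theorem~\ref{thm:bounded} have not been optimized.

\section{Conclusion}\label{sec:concl}
Under a universal bound on the expected stopping time, the benefit of sequentiality can be bounded without reference to the task or the dimension. Up to a constant factor in risk, its worst-case value is a factor $4$ in sample size for Gaussian location models, and a factor of order $1+\log B$ for models with likelihood ratios at most $B$. On finite alphabets, the exact cost of each setup at the level of error exponents is determined by the slices of the model. For universal classification, this identifies which sequences must be sequential to obtain the whole benefit, and which suffice to obtain it up to a constant.

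\appendices
\section{Useful Tools}\label{app:tools}

The first two lemmas are known.

\begin{lemma}[Nelson \cite{Nelson}, Borell \cite{Borell}]
Let $\xi,\xi'\in\mathbb R^I$ have independent coordinate pairs, each standard bivariate Gaussian with correlation $\varrho\in(-1,1)$. For nonnegative measurable $f,g$,
\begin{equation}\label{eq:nelson}
\E[f(\xi)g(\xi')]\le\|f(\xi)\|_{1+|\varrho|}\,\|g(\xi')\|_{1+|\varrho|}.
\end{equation}
If $t>0$, $0<q<1$ and $1-q\ge\varrho^2(1+t)$, then
\begin{equation}\label{eq:borell}
\big\|\E[f(\xi)\mid\xi']\big\|_{-t}\ge\|f(\xi)\|_q .
\end{equation}
\end{lemma}

\begin{lemma}[Compactness of decision rules, cf.\ \cite{LeCam}]\label{lem:compact}
Let $\lambda$ be a probability measure on a standard Borel space. The Markov kernels from this space to $[0,1]$, modulo $\lambda$-null sets, form a compact convex set in the weakest topology for which the maps
\[
\psi\mapsto\iint f(y)g(u)\,\psi(y,du)\,\lambda(dy),\qquad f\in L^1(\lambda),\ g\in C[0,1],
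\]
are continuous.
\end{lemma}

\begin{lemma}\label{lem:triangle}
There is an absolute constant $c$ such that, if $\Lambda=\log(1/\varepsilon)\ge1$ and $q,v,p\in\Pe$, then
\[
\KL{v}{p}\le c\big(\KL{q}{p}+\Lambda\KL{q}{v}\big).
\]
\end{lemma}

\section{Proofs of Technical Tools}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:reverse}}
First let $M=1$. Put $\xi=\log a(Z)$, $\xi'=\log a(Z')$ and $\sigma^2=\operatorname{Var}\xi$. Then
\[
\zeta:=\log h_a(Z,Z')=\frac{\xi+\xi'}2+\log\cosh\frac{\xi-\xi'}2 .
\]
For $x\ge0$, the bound $\sinh x\ge x$ gives $\tanh x\ge x/\sqrt{1+x^2}$. Integrating, we obtain
\[
\log\cosh x\ge\sqrt{1+x^2}-1\ge\frac{x^2}{2+|x|}.
\]
Since $|\xi-\xi'|\le L$, it follows that $\E\zeta\ge\E\xi+\sigma^2/(4+L)$. Also, $\zeta$ lies between $\xi$ and $\xi'$, so $\operatorname{Var}\zeta\le\E(\zeta-\E\xi)^2\le2\sigma^2$.

Both $\xi$ and $\zeta$ take values in an interval of length $L$, and $rL\le1$. Using $e^x\le1+x+\frac34x^2$ for $|x|\le1$, we get
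\[
\log\E e^{r\xi}+\log\E e^{-r\zeta}\le-\frac{r\sigma^2}{4+L}+\frac94r^2\sigma^2=0 .
\]
This is the claim for $M=1$.

For the induction step, let $F(z_1,R)$ be the result of averaging $a$ over the coin choices in coordinates $2,\dots,M$. Here $R$ collects those coordinates of $Z$ and $Z'$. The function $F(\cdot,R)$ is $L$-log-Lipschitz. With subscripts indicating the variable of integration,
\[
\|h_a\|_{-r}\ge\big\|\,\|F\|_{r,Z_1}\big\|_{-r,R}
\ge\big\|\,\|F\|_{-r,R}\big\|_{r,Z_1}\ge\|a\|_r .
\]
The first inequality is the case $M=1$. The second is concavity of the harmonic mean, applied to $F^r$. The third is the induction hypothesis for each fixed $z_1$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:forward}}
Define $b>1$ by $1-1/b=2/(k-1)$. We show that all $f,g\ge0$ satisfy
\begin{equation}\label{eq:pair}
\E[f(\iota)g(\iota')]\le\|f\|_b\|g\|_b .
\end{equation}
The lemma follows by taking $g=f$ and using $f^b\le f$. Applying the case $M=1$ to one coordinate at a time gives \eqref{eq:pair} for every $M$. So let $M=1$, and normalize $\E f=\E g=1$ under the uniform law. Then
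\[
\E[f(\iota)g(\iota')]=1-\frac{\E[(f-1)(g-1)]}{k-1},
\]
where $f$ and $g$ are evaluated at the same uniform point on the right.

Let $\omega(x)=x^2/2$ for $|x|\le1$, and $\omega(x)=|x|-1/2$ otherwise. For $x,y\ge-1$ we have $-xy\le\omega(x)+\omega(y)$. Indeed, only opposite signs matter. Then one variable, say $y$, has $|y|\le1$, and $\sup_x(|xy|-\omega(x))=y^2/2$. Comparing second derivatives also gives
\[
\omega(x)\le2\big[(1+x)\log(1+x)-x\big]\qquad(x\ge-1).
\]
Consequently,
\[
\log\E[f(\iota)g(\iota')]\le\frac2{k-1}\big(\E[f\log f]+\E[g\log g]\big).
\]
Jensen's inequality under the density $f$ gives $\log\E f^b\ge(b-1)\E[f\log f]$. Thus $\log\|f\|_b\ge\frac2{k-1}\E[f\log f]$, and likewise for $g$. This proves \eqref{eq:pair}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:triangle}}
Write each divergence as a sum over the letters of $\varphi(x,y)=x\log(x/y)-x+y\ge0$. It suffices to prove the inequality for one letter, so let $q,v,p\in[\varepsilon,1]$ be numbers.

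Suppose that $v>2q$. If $p\ge v$, then $\varphi(v,p)\le\varphi(q,p)$, because $\varphi(\cdot,p)$ decreases on $(0,p]$. If $p<v$, then $\varphi(v,p)\le v\Lambda$, while $\varphi(q,v)\ge v(1-\log2)/2$.

Suppose that $v\le2q$. By homogeneity, it suffices to bound
\[
\frac{\varphi(v,p)}{\varphi(1,p)+\varphi(1,v)}\qquad\text{over }0<v\le2,\ p>0,\ (v,p)\ne(1,1).
\]
Near $(1,1)$, the numerator is $O((v-p)^2)$ and the denominator is at least a constant times $(p-1)^2+(v-1)^2$. As $p\to0$ or $p\to\infty$, the numerator is $O(\varphi(1,p))$ uniformly in $v$. In the remaining region the numerator is bounded and the denominator is bounded away from zero. \hfill$\square$

\end{document}
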